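\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{\bf{Theorem}}
\newtheorem{definition}{\bf{Definition}}
\newtheorem{lemma}{\bf{Lemma}}
\newtheorem{corollary}{\bf{Corollary}}
\newtheorem{remark}{\bf{Remark}}
\newtheorem{example}{\bf{Example}}

\begin{document}
\title{The Individual Sample Information of Empirical Risk Minimization: Fast Rates and an Exact Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information-theoretic bounds in the tradition of \cite{russo,xu} give a fast rate for the generalization error when the mutual information $I(W;Z_i)$ between the hypothesis and one training example is $O(1/n)$. For empirical risk minimization (ERM) without added noise, this has usually been assumed or estimated by simulation. We prove it for smooth, possibly non-convex losses whose gradients have a density. Under the $(\eta,c)$-central condition of \cite{wu} and quadratic growth, the information is $O(d/n)$ in dimension $d$, with only logarithmic dependence on the constants of the problem. We then determine the information itself for logistic regression and related losses with Gaussian design, for every $d\le n$ large compared with $\log n$. Given the trained hypothesis, a training example is distributed, up to $O(\log n/n)$ in relative entropy, as a fresh example moved by one proximal step of mean squared length about $d/n$. It follows that $I(W;Z_i)$ is $d/(2n)$ plus an explicit leverage term, up to a lower order error. The same law gives the leading term of the generalization error.
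\end{abstract}

\section{Introduction}
How well a learning algorithm generalizes depends on how much its output retains of the training data. This principle was made quantitative in \cite{russo,xu}. Bu, Zou and Veeravalli \cite{bu} showed that it is enough to measure the information about one example at a time, which can be finite even for a deterministic algorithm. Wu, Manton, Aickelin and Zhu \cite{wu} then obtained bounds that are linear in this quantity. Under their $(\eta,c)$-central condition, ERM satisfies
\begin{align}
\E[\mathcal{E}(W,\Sn)]\le \frac{1}{c\eta n}\sum_{i=1}^n I(W;Z_i), \label{eq:intro}
\end{align}
where $\mathcal{E}$ is the generalization error and $\Sn=(Z_1,\dots,Z_n)$ is the training sample.

Two questions remain before (\ref{eq:intro}) becomes a rate. The first is whether $I(W;Z_i)=O(1/n)$. This is a standing assumption in \cite{wu}. It can be checked when the output is Gaussian, as in mean estimation, but already for logistic regression both \cite{bu} and \cite{wu} resort to numerical estimates. Asymptotic normality of $W$ does not settle the matter, since a deterministic output may encode the whole sample in its low order digits. The second question is what the information actually is, particularly when the dimension is comparable to the sample size. Our contributions are the following.
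\begin{itemize}
\item We bound the individual sample information of any algorithm that returns a stationary point of the empirical risk. The bound is non-asymptotic and uses neither convexity nor added noise. With the $(\eta,c)$-central condition and quadratic growth, it gives the order $d/n$, so the standing assumption of \cite{wu} becomes a conclusion.
\item For logistic-type losses with Gaussian design and $d\le n$, we identify the conditional law of a training example given $W$ up to $O(\log n/n)$ in relative entropy. This gives a formula for $I(W;Z_i)$ whose error is $o(d/n)$ whenever $d/\log n\to\infty$, including the regime $d\asymp n$.
\item We verify all hypotheses for logistic regression. In particular, we prove the $O(1/n)$ behaviour that was observed numerically in \cite{wu}.
\end{itemize}

\section{Problem formulation}
The examples $Z_1,\dots,Z_n$, with $n\ge2$, are i.i.d.\ with law $\mu$ on a Polish space. An algorithm, possibly randomized, returns $W$ in a closed convex set $\mathcal{W}\subseteq\R^d$. For a loss $\ell(w,z)$, the population and empirical risks are
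\begin{align*}
L_\mu(w)=\E_\mu[\ell(w,Z)],\qquad \hat L(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i).
\end{align*}
We assume that $L_\mu$ is finite and has a minimizer $w^*\in\mathcal{W}$. Following \cite{wu}, we write $r(w,z)=\ell(w,z)-\ell(w^*,z)$ and
\begin{align*}
\mathcal{R}(w)&=L_\mu(w)-L_\mu(w^*),\\
\hat{\mathcal{R}}(w,\Sn)&=\hat L(w)-\hat L(w^*),\\
\mathcal{E}(w,\Sn)&=L_\mu(w)-\hat L(w)
\end{align*}
for the excess risk, the empirical excess risk and the generalization error. Our object of study is
\begin{align*}
\bar I=\frac1n\sum_{i=1}^n I(W;Z_i),
\end{align*}
which equals $I(W;Z_i)$ if the algorithm ignores the order of the examples.

For a differentiable loss, we call $W$ \emph{stationary} if, almost surely, $\ip{\nabla\hat L(W)}{w-W}\ge0$ for all $w\in\mathcal{W}$. Every local minimizer of $\hat L$ is stationary. Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm.

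\section{Main Results}
We start from the fast rate bound of Wu et al.
\begin{theorem}[{\cite[Theorem 4]{wu}}]\label{thm:wu}
Let $\eta>0$ and $0<c\le1$, and suppose that the $(\eta,c)$-central condition
\begin{align}
\log\E_{P_W\otimes\mu}\big[e^{-\eta r(W,Z)}\big]\le-c\eta\,\E[\mathcal{R}(W)] \label{eq:central}
\end{align}
holds. Then
\begin{align*}
\E[\mathcal{E}(W,\Sn)]&\le\frac{1-c}{c}\,\E[\hat{\mathcal{R}}(W,\Sn)]+\frac{\bar I}{c\eta},\\
\E[\mathcal{R}(W)]&\le\frac1c\,\E[\hat{\mathcal{R}}(W,\Sn)]+\frac{\bar I}{c\eta}.
\end{align*}
\end{theorem}
The size of $\bar I$ varies greatly, even among problems on which ERM converges at the usual rate.
\begin{example}\label{ex:three}
For $\ell(w,z)=|w-z|^2$ and Gaussian data, ERM is the sample mean and $\bar I=\frac d2\log\frac n{n-1}$ \cite{bu}.

Keep this loss, with $d=1$, but let $Z$ be uniform on $N$ rationally independent numbers. The sample mean now determines the sample up to order, so $\bar I\ge\log(N/n)$. This is unbounded in $N$.

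Finally let $\ell(w,z)=|y-wx|$, with $x$ and $y$ independent standard Gaussians. The derivative $\pm x$ has a bounded density. However, ERM interpolates one example, so $P_{WZ_i}$ charges the set $\{y=wx\}$ and $\bar I=\infty$.
\end{example}

\subsection{Fast Rate Bound}
The two failures in Example~\ref{ex:three} come from a gradient without a density and from a loss that is not smooth. We exclude both.
\begin{definition}[$(\beta,\sigma_0)$-Regularity]\label{def:reg}
A problem with a differentiable loss is $(\beta,\sigma_0)$-regular at sample size $n$ if:
\begin{enumerate}
\item[(a)] $\nabla\hat L$ is $\hat\beta$-Lipschitz on $\mathcal{W}$, where $\hat\beta=\hat\beta(\Sn)$ satisfies $\E[\hat\beta^2]\le\beta^2$;
\item[(b)] for each $w\in\mathcal{W}$, the sum $\sum_{i\le n/2}\nabla\ell(w,Z_i)$ has a density bounded by $(n\sigma_0^2)^{-d/2}$.
\end{enumerate}
\end{definition}
Part (b) concerns one fixed $w$ at a time, and it can be checked on a single gradient. Suppose that $m\ge2$ independent vectors in $\R^d$ have density $\mathsf{p}$, and put $\epsilon=1/(m-1)$. By the sharp Young inequality \cite{beckner,bl}, the density of their sum is at most
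\begin{align}
\Big(\frac em\Big)^{d/2}\Big(\int\mathsf{p}^{1+\epsilon}\Big)^{1/\epsilon}. \label{eq:young}
\end{align}
Thus $\sigma_0^2$ can be taken proportional to the smallest R\'enyi entropy power of the gradient, at an order close to one. We also write $\sigma_1^2=\frac1d\operatorname{tr}\operatorname{Cov}(\nabla\ell(w^*,Z))$, and assume that it is finite.
\begin{theorem}[Information of Stationary Points]\label{thm:stationary}
If the problem is $(\beta,\sigma_0)$-regular and $W$ is stationary, then
\begin{align*}
\bar I\le\frac dn\log\left[\frac{2^{12}}{\sigma_0^2}\Big(\sigma_1^2+\frac{n\beta^2}{d}\,\E|W-w^*|^2\Big)\right].
\end{align*}
\end{theorem}
The algorithm may choose among the stationary points in any data-dependent way. The reason for the bound is that the gradients of one half of the sample act as noise that hides the other half.

Theorem~\ref{thm:stationary} bounds the information by the logarithm of the estimation error, and Theorem~\ref{thm:wu} bounds the error by the information. Together they bound both.
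\begin{theorem}[Fast Rate with $(\eta,c)$-Central Condition]\label{thm:fast}
In the setting of Theorem~\ref{thm:stationary}, assume (\ref{eq:central}) and $\E[\hat{\mathcal{R}}(W,\Sn)]\le0$, which is automatic for ERM. Assume also that $\kappa\,\E|W-w^*|^2\le\E[\mathcal{R}(W)]<\infty$ for some $\kappa>0$. Then
\begin{align*}
\bar I\le\frac{2d\log K}{n},\qquad K=\frac{2^{12}}{\sigma_0^2}\Big(\sigma_1^2+\frac{\beta^2}{c\eta\kappa}\Big).
\end{align*}
Both $\E[\mathcal{E}(W,\Sn)]$ and $\E[\mathcal{R}(W)]$ are at most $2d\log K/(c\eta n)$.
\end{theorem}
The Gaussian case of Example~\ref{ex:three} shows that the order $d/n$ cannot be improved. The next two examples are verified in Appendix~\ref{app:examples}.
\begin{example}[Logistic Regression]\label{ex:logistic}
Let $x\sim\mathcal{N}(0,I_d)$ and let $y\in\{-1,1\}$ depend on $x$ arbitrarily. Take $\ell(w,z)=\log(1+e^{-y\ip wx})$ and $\mathcal{W}=\{|w|\le B\}$. Then ERM satisfies
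\begin{align*}
I(W;Z_i)\le C_B\,d/n\qquad\text{for all } n\ge\max(d,10),
\end{align*}
where $C_B$ depends only on $B$. The experiment in \cite{wu} has $d=2$ and $B=3$.
\end{example}
\begin{example}[A Non-Convex Loss]\label{ex:cauchy}
Let $Z$ be Cauchy with location $w^*\in\mathcal{W}=[-B,B]$, and let $\ell(w,z)=\log(1+(z-w)^2)$. The empirical risk may have several local minima. ERM still has $\bar I\le C_B/n$ for $n\ge10$.
\end{example}

\subsection{Exact Rate}
We now determine the information, and not only its order, in the following model.
\begin{definition}[Gaussian Design Model]\label{def:model}
An example is $z=(x,y)$, where $x=(a,\xi)\in\R^k\times\R^{d-k}$ is standard Gaussian and $(a,y)$ is independent of $\xi$. The hypothesis $W$ is the ERM over $\mathcal{W}=\{|w|\le B\}$ for the loss
\begin{align*}
\ell(w,z)=f(\ip wx,y)+\tfrac\lambda2|w|^2,
\end{align*}
where $f(\cdot,y)$ is $C^2$. For constants $b,m,M$ we assume:
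\begin{enumerate}
\item[(a)] $0<f''\le b|f'|\le b$, $|f'(0,y)|\ge1/b$ and $0\le\lambda\le b$;
\item[(b)] for every $V\in\R^{k+1}$ with $|V|\le B$, the sum of $m$ independent copies of $f'(\ip V{\bar x},y)\,\bar x$ has a density bounded by $M$. Here $\bar x$ consists of the first $k+1$ coordinates of $x$.
\end{enumerate}
\end{definition}
Primes denote derivatives in the first argument. The model may be misspecified, and $\lambda=0$ is allowed. The logistic loss satisfies (a) and (b) for any dependence of the label on $a$ (Appendix~\ref{app:examples}). We put
\begin{align*}
p=d-k-1,\qquad\gamma=p/n .
\end{align*}
\begin{definition}[Proximal Law]\label{def:prox}
Write $w=(\alpha,\rho\theta)$ with $\alpha\in\R^k$, $\rho>0$ and $|\theta|=1$, and let $\tau>0$. Draw $(x,y)\sim\mu$ and let $\delta$ be the unique solution of
\begin{align}
\delta=\tau f'(\ip wx-\rho\delta,\,y). \label{eq:delta}
\end{align}
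Let $\mu_{w,\tau}$ be the law of the example obtained by replacing $\xi$ with $\xi-\delta\theta$. There is a unique $\tau_w$ for which $\E[\delta^2]=\gamma$, and we set $\mu_w=\mu_{w,\tau_w}$.
\end{definition}
In words, the input takes one implicit gradient step that lowers its own loss. A one-dimensional change of variables shows that $\mu_{w,\tau}$ has density
\begin{align}
g_{w,\tau}(z)=(1+\tau\rho f'')\exp\Big(-\tau f'\ip\theta\xi-\tfrac12\tau^2f'^2\Big) \label{eq:g}
\end{align}
with respect to $\mu$, where $f'$ and $f''$ are evaluated at $(\ip wx,y)$. We write $g_w=g_{w,\tau_w}$ and define the leverage
\begin{align*}
h_w(z)=\frac{\tau_w\rho f''}{1+\tau_w\rho f''}.
\end{align*}
\begin{theorem}[Exact Information of ERM]\label{thm:exact}
In the Gaussian design model, let $k+2\le d\le n$ and $n\ge2m$. There is a constant $C$, depending only on $k,b,B,m,M$, such that
\begin{align}
\E\,D\big(P_{Z_i|W}\,\big\|\,\mu_W\big)\le\frac{C\log n}{n}. \label{eq:main}
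\end{align}
Furthermore, with $\varepsilon_n=(\sqrt{d\log n}+\log n)/n$,
\begin{align}
\Big|I(W;Z_i)-\frac d{2n}-\E\,\E_{\mu_W}\Big[\log\frac1{1-h_W}-h_W\Big]\Big|\le C\varepsilon_n, \label{eq:formula}
\end{align}
and the generalization error satisfies
\begin{multline}
\big|\E[\mathcal{E}(W,\Sn)]-\E[L_\mu(W)-L_{\mu_W}(W)]\big|\\
\le C\sqrt{\E|W-w^*|^2\,\frac{\log n}{n}}. \label{eq:gen}
\end{multline}
\end{theorem}
The leverage term in (\ref{eq:formula}) is nonnegative. It is an integral over $k+1$ Gaussian coordinates and the label, and it depends on $W$ only through $(\alpha,\rho)$. It is negligible when $d=o(n)$, which gives a constant independent of the loss and the labels.
\begin{corollary}\label{cor:half}
In the setting of Theorem~\ref{thm:exact},
\begin{align*}
\Big|I(W;Z_i)-\frac d{2n}\Big|\le C\Big(\big(\tfrac dn\big)^{3/2}+\varepsilon_n\Big).
\end{align*}
In particular, $I(W;Z_i)\sim d/(2n)$ if $d/\log n\to\infty$ and $d/n\to0$.
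\end{corollary}
\begin{remark}
The bounds of \cite{bu,wu} insert a multiple of the loss, or of the excess loss, into the Donsker--Varadhan formula. Inequality (\ref{eq:main}) says that $\log g_W$ attains the supremum in that formula up to $O(\log n/n)$.

It also explains the square root bound $\sqrt{2\sigma^2I(W;Z_i)}$ of \cite[Theorem 2]{wu}. Let $\sigma_w^2=\E_{\mu_w}[f'^2]=\gamma/\tau_w^2$. Since $0<f''\le b$, Taylor's formula at the moved example gives
\begin{align*}
0\le L_\mu(w)-L_{\mu_w}(w)-\rho\sigma_w\sqrt\gamma\le b\rho^2\gamma/2 .
\end{align*}
We show below that $\sigma_w$ is bounded away from zero. So for $\log n\ll d\ll n$, the main term of (\ref{eq:gen}) is asymptotic to $\E[\rho\sigma_W]\sqrt{2I(W;Z_i)}$. Here $\rho\sigma_w$ is, to first order, the standard deviation of the excess loss of $w$ over $(\alpha,0)$.
\end{remark}

The main step towards Theorem~\ref{thm:exact} is a pointwise comparison of densities. Write $W=(\alpha,\rho\Theta)$ and
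\begin{align*}
s_i=f'(\ip W{x_i},y_i),\quad \zeta_i=\ip\Theta{\xi_i},\quad T_i=(a_i,\zeta_i,y_i).
\end{align*}
Let $\nu$ be the law of $(\bar x,y)$. This is the law that $T_i$ would have if $\Theta$ were independent of the data. Let $\chi(u)=u-1-\log u$.
\begin{lemma}\label{lem:density}
In the setting of Theorem~\ref{thm:exact}, $\rho>0$ almost surely. The vector $T=(T_1,\dots,T_n)$ is independent of $\Theta$ and determines $(\alpha,\rho)$. It has a density $q$ with respect to $\nu^n$, and almost surely, for all $\tau>0$,
\begin{align}
q(T)\le5\sqrt p\;e^{\frac p2\chi(\tau^2|s|^2/p)}\prod_{i=1}^ng_{W,\tau}(Z_i). \label{eq:domination}
\end{align}
\end{lemma}
At $\tau=\sqrt p/|s|$ the exponential factor equals one. The joint density of all $n$ projected examples is then at most $5\sqrt p$ times a product of proximal densities.

\begin{table}[t]
\centering
\caption{Individual Sample Information Without Added Noise}\label{tab:compare}
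\begin{tabular}{|l|c|c|}
\hline
Setting & $\bar I$ & Source\\
\hline
Gaussian mean & $\frac d2\log\frac n{n-1}$ & \cite{bu}\\
\hline
Logistic regression & simulated & \cite{bu,wu}\\
\hline
Regular, central, growth & $O(d/n)$ & Theorem~\ref{thm:fast}\\
\hline
Gaussian design, $\log n\ll d\ll n$ & $\sim d/(2n)$ & Corollary~\ref{cor:half}\\
\hline
Gaussian design, $d\asymp n$ & Eq.~(\ref{eq:formula}) & Theorem~\ref{thm:exact}\\
\hline
\end{tabular}
\end{table}

\subsection{Connection to other works}
Table~\ref{tab:compare} summarizes the comparison. The extended version \cite{wu2} of \cite{wu} finds the Donsker--Varadhan optimizer for Gaussian mean estimation. Beyond explicit Gaussian calculations, information is usually controlled through randomness in the algorithm, as for the Gibbs posterior \cite{catoni,aminian,khribch}, through auxiliary noise \cite{neu}, or by conditioning on a supersample \cite{steinke}. The self-bounding step in Theorem~\ref{thm:fast} is in the spirit of Catoni's localization \cite{catoni}. Risk bounds of order $d/n$ for smooth models are classical. The new part of that theorem is the bound on the information.

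The proximal description of in-sample predictions is well known in high-dimensional statistics \cite{elkaroui,thrampoulidis,sur}, and non-asymptotic versions in mean square are given in \cite{bellec}. Relative entropy is only lower semicontinuous under such approximations, so they do not bound the information from above. To our knowledge, (\ref{eq:main}) is the first version that holds in relative entropy and conditionally on the entire hypothesis.

Our density calculations are forms of the Kac--Rice formula \cite{azais}. It was applied to M-estimators in \cite{skovgaard}, and a related change of variables underlies objective perturbation \cite{chaudhuri}. The closest precedents for Lemma~\ref{lem:density} are \cite{maillard,asgari}, which count critical points of high-dimensional empirical risks to leading exponential order. In particular, \cite{asgari} recovers the proximal law for convex losses in this way. Lemma~\ref{lem:density} holds at every sample size and loses only a factor $5\sqrt p$.

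Theorem~\ref{thm:exact} relies on Gaussian design and a rotation invariant penalty. It does not identify the constant when $d=O(\log n)$, and we do not know whether the logarithm in (\ref{eq:main}) is needed.

\begin{thebibliography}{99}
\bibitem{russo} D.~Russo and J.~Zou, ``Controlling bias in adaptive data analysis using information theory,'' in \emph{AISTATS}, 2016.
\bibitem{xu} A.~Xu and M.~Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{NeurIPS}, 2017.
\bibitem{wu} X.~Wu, J.~H. Manton, U.~Aickelin, and J.~Zhu, ``Fast rate generalization error bounds: Variations on a theme,'' in \emph{IEEE Information Theory Workshop}, 2022, arXiv:2205.03131.
\bibitem{bu} Y.~Bu, S.~Zou, and V.~V. Veeravalli, ``Tightening mutual information-based bounds on generalization error,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, 2020.
\bibitem{beckner} W.~Beckner, ``Inequalities in Fourier analysis,'' \emph{Ann. of Math.}, vol.~102, 1975.
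\bibitem{bl} H.~J. Brascamp and E.~H. Lieb, ``Best constants in Young's inequality, its converse, and its generalization to more than three functions,'' \emph{Adv. Math.}, vol.~20, 1976.
\bibitem{wu2} X.~Wu, J.~H. Manton, U.~Aickelin, and J.~Zhu, ``Fast rate information-theoretic bounds on generalization errors,'' arXiv:2303.14658.
\bibitem{catoni} O.~Catoni, \emph{PAC-Bayesian Supervised Classification}. IMS, 2007.
\bibitem{aminian} G.~Aminian, Y.~Bu, L.~Toni, M.~Rodrigues, and G.~Wornell, ``An exact characterization of the generalization error for the Gibbs algorithm,'' in \emph{NeurIPS}, 2021.
\bibitem{khribch} E.~M. Khribch and P.~Alquier, ``Convergence of statistical estimators via mutual information bounds,'' arXiv:2412.18539.
\bibitem{neu} G.~Neu, G.~K. Dziugaite, M.~Haghifam, and D.~M. Roy, ``Information-theoretic generalization bounds for stochastic gradient descent,'' in \emph{COLT}, 2021.
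\bibitem{steinke} T.~Steinke and L.~Zakynthinou, ``Reasoning about generalization via conditional mutual information,'' in \emph{COLT}, 2020.
\bibitem{elkaroui} N.~El~Karoui, D.~Bean, P.~J. Bickel, C.~Lim, and B.~Yu, ``On robust regression with high-dimensional predictors,'' \emph{PNAS}, vol.~110, 2013.
\bibitem{thrampoulidis} C.~Thrampoulidis, E.~Abbasi, and B.~Hassibi, ``Precise error analysis of regularized M-estimators in high dimensions,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{sur} P.~Sur and E.~J. Cand\`es, ``A modern maximum-likelihood theory for high-dimensional logistic regression,'' \emph{PNAS}, vol.~116, 2019.
\bibitem{bellec} P.~C. Bellec, ``Observable adjustments in single-index models for regularized M-estimators,'' arXiv:2204.06990.
\bibitem{azais} J.-M. Aza\"is and M.~Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{skovgaard} I.~M. Skovgaard, ``On the density of minimum contrast estimators,'' \emph{Ann. Statist.}, vol.~18, 1990.
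\bibitem{chaudhuri} K.~Chaudhuri, C.~Monteleoni, and A.~D. Sarwate, ``Differentially private empirical risk minimization,'' \emph{J. Mach. Learn. Res.}, vol.~12, 2011.
\bibitem{maillard} A.~Maillard, G.~Ben~Arous, and G.~Biroli, ``Landscape complexity for the empirical risk of generalized linear models,'' in \emph{Mathematical and Scientific Machine Learning}, 2020.
\bibitem{asgari} K.~Asgari, A.~Montanari, and B.~Saeed, ``Local minima of the empirical risk in high dimension: General theorems and convex examples,'' arXiv preprint, 2025.
\bibitem{ds} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{eg} L.~C. Evans and R.~F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\end{thebibliography}

\newpage
\onecolumn
\appendix

We use two standard facts repeatedly. First, relative entropy with respect to a product measure is superadditive: $\sum_iD(P_{T_i}\|\nu)\le D(P_T\|\nu^n)$. Second, an $n\times d$ standard Gaussian matrix $X$ with $d\le n$ satisfies \cite{ds}
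\begin{align}
P\big(\|X\|>(2+u)\sqrt n\big)\le e^{-nu^2/2},\qquad u\ge0. \label{eq:opnorm}
\end{align}

\subsection{Logistic Regression and Cauchy Examples}\label{app:examples}
\emph{Density of the logistic gradient.} We work in dimension $j$ with $m\ge5$ summands, where $j\le3(m-1)$. Put $\epsilon=1/(m-1)$, $\tilde x=yx$, $t=\ip w{\tilde x}$ and $\varsigma(t)=1/(1+e^{-t})$. Whatever the labels are, the density of $\tilde x$ is at most twice the standard Gaussian density, and hence at most one. The negative gradient is $\varsigma(-t)\tilde x$. As a function of $\tilde x$, it has Jacobian
\begin{align*}
\mathcal{J}=\varsigma(-t)^j\,\big(1-t\varsigma(t)\big).
\end{align*}
The function $t\varsigma(t)$ is nonpositive for $t\le0$ and has slope at least $1/2$ for $t\ge0$. So $1-t\varsigma(t)$ has a single zero $t_0>1$, and $|1-t\varsigma(t)|\ge\min(1,|t-t_0|/2)$.

The map is injective on each side of $\{t=t_0\}$, because its inner product with $w$ is $t\varsigma(-t)$, which is strictly monotone on each side. Changing variables on the two pieces, the density $\mathsf{p}$ of the gradient satisfies $\int\mathsf{p}^{1+\epsilon}\le2^\epsilon\,\E|\mathcal{J}|^{-\epsilon}$. Write $\|Y\|_u=(\E|Y|^u)^{1/u}$, which increases with $u$. Since $2\epsilon j\le6$ and $2\epsilon\le1/2$, the Cauchy--Schwarz inequality gives
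\begin{align*}
\Big(\int\mathsf{p}^{1+\epsilon}\Big)^{1/\epsilon}\le2\,\|1+e^t\|_6^j\;\big\|(1-t\varsigma(t))^{-1}\big\|_{1/2}\le C_B^j .
\end{align*}
The last norm is bounded uniformly in $w$, because centred Gaussian densities of all variances are uniformly bounded on $[t_0-\frac12,t_0+\frac12]$. By (\ref{eq:young}), the sum of $m$ gradients has density at most $(eC_B^2/m)^{j/2}$.

Taking $j=d$ and $m=\lfloor n/2\rfloor$ gives Definition~\ref{def:reg}(b) for $n\ge\max(d,10)$, with $\sigma_0$ depending only on $B$. Taking $j=k+1$ and $m=k+5$ gives Definition~\ref{def:model}(b). The conditions on $f$ in Definition~\ref{def:model}(a) hold for any $b\ge2$.

\emph{The other hypotheses of Theorem~\ref{thm:fast}.} We have $\sigma_1\le1$ and $\hat\beta\le\|X\|^2/(4n)$, so $\beta$ is an absolute constant by (\ref{eq:opnorm}). For a unit vector $e$ and $|w|\le B$, the Cauchy--Schwarz and Chebyshev inequalities give
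\begin{align*}
\E\big[\ip ex^2\mathbf{1}\{|\ip wx|\le4B\}\big]\ge1-\sqrt{3/16}\ge\tfrac12 .
\end{align*}
Hence $\nabla^2L_\mu\succeq\frac12\varsigma'(4B)I$ on $\mathcal{W}$, and $\mathcal{R}(w)\ge\kappa|w-w^*|^2$ with $\kappa=\varsigma'(4B)/4$. Since $|r(w,z)|\le|\ip{w-w^*}x|$, it follows that $\E_\mu[r^2e^{|r|}]\le C'_B\mathcal{R}(w)$. Now use $e^{-u}\le1-u+u^2e^{|u|}/2$. For $\eta=\min(1,1/C_B')$ it gives $\E_\mu[e^{-\eta r(w,Z)}]\le1-\eta\mathcal{R}(w)/2$. Averaging over $P_W$ and taking logarithms proves (\ref{eq:central}) with $c=1/2$. This establishes Example~\ref{ex:logistic}.

\emph{The Cauchy example.} Here $|\ell'|\le1$, $|\ell''|\le2$ and $\mathcal{R}(w)=\log(1+(w-w^*)^2/4)$. Quadratic growth on $\mathcal{W}$ is immediate, and (\ref{eq:central}) follows as above. With $Z-w=\tan\vartheta$, the gradient is $-\sin2\vartheta$, and $\vartheta$ has density at most $C_B$. So the density of the gradient is at most a constant multiple of $(1-u^2)^{-1/2}$ on $(-1,1)$, which is in $L^{5/4}$. Thus (\ref{eq:young}) gives Definition~\ref{def:reg}(b) for $n\ge10$.

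\subsection{Proof of Theorem~\ref{thm:stationary}}
We first bound the information in any root of an additive equation. The lemma allows dependent data, which will be needed for Theorem~\ref{thm:exact}.
\begin{lemma}\label{lem:root}
Let $T=(T_1,\dots,T_n)$ have density $q$ with respect to a product probability measure $\nu^n$. Let $\Psi_T(u)=\sum_i\psi(u,T_i)$ be an $\mathcal{L}(T)$-Lipschitz map from $\R^j$ to $\R^j$, with $\mathcal{L}$ bounded away from zero. Suppose that for each $u$, the sum of $m<n$ independent copies of $\psi(u,T_1)$, with $T_1\sim\nu$, has density at most $M$. Let $U$ be a random vector with $\Psi_T(U)=0$ and $\E|U-u_0|\le\Delta$, where $0<\Delta<\infty$. If $T'$ consists of any $n-m$ entries of $T$, then
\begin{align*}
\E\,D(P_{T'|U}\|\nu^{n-m})\le\E\log q+j\,\E\log\mathcal{L}+\log M+\frac j2\log\frac{127\Delta^2}{j}.
\end{align*}
\end{lemma}
\begin{proof}
Let $v_j\le(2\pi e/j)^{j/2}$ be the volume of the unit ball. Let $\varpi$ be the probability density
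\begin{align*}
\varpi(u)=\frac{e^{-j|u-u_0|/\Delta}}{v_j\,j!\,(\Delta/j)^j}.
\end{align*}
Since $j!\le j^j$ and $2\pi e^3<127$, we have $\E\log(1/\varpi(U))\le\frac j2\log(127\Delta^2/j)$.

Let $U_\epsilon$ be uniform on the ball of radius $\epsilon/\mathcal{L}$ around $U$. On this ball $|\Psi_T|\le\epsilon$. So the conditional density of $U_\epsilon$ given $T$ is at most $\mathcal{L}^j\mathbf{1}\{|\Psi_T(u)|\le\epsilon\}/(v_j\epsilon^j)$. Define the measure
\begin{align*}
Q(dT,du)=\frac{\mathbf{1}\{|\Psi_T(u)|\le\epsilon\}}{Mv_j\epsilon^j}\,\nu^n(dT)\,\varpi(u)\,du .
\end{align*}
The law of $(T,U_\epsilon)$ has density at most $q\mathcal{L}^jM/\varpi(u)$ with respect to $Q$. Integrating out the $m$ entries outside $T'$ shows that the $(T',u)$-marginal of $Q$ is at most $\nu^{n-m}\otimes\varpi$. The data processing inequality, which holds for finite reference measures, now gives
\begin{align*}
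D(P_{T'U_\epsilon}\|\nu^{n-m}\otimes\varpi)\le\E\log\frac{q\,\mathcal{L}^jM}{\varpi(U_\epsilon)} .
\end{align*}
As $\epsilon\to0$, $U_\epsilon$ converges uniformly to $U$. By lower semicontinuity, the same inequality holds for $U$. Finally, $\E D(P_{T'|U}\|\nu^{n-m})\le D(P_{T'U}\|\nu^{n-m}\otimes\varpi)$ by the chain rule.
\end{proof}
\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
We may assume $\E|W-w^*|^2<\infty$. Let $\Pi$ be the projection onto $\mathcal{W}$, and put
\begin{align}
U=W-\nabla\hat L(W)/\beta,\qquad\psi(u,z)=\nabla\ell(\Pi u,z)+\beta(u-\Pi u). \label{eq:normal}
\end{align}
Stationarity means that $W=\Pi U$, and so $\sum_i\psi(U,Z_i)=0$. Both $\Pi$ and $\mathrm{id}-\Pi$ are $1$-Lipschitz, so we may take $\mathcal{L}=n(\hat\beta+\beta)$. Then $\E\log\mathcal{L}\le\log(2n\beta)$. With $u_0=w^*-\E[\nabla\ell(w^*,Z)]/\beta$,
\begin{align*}
\E|U-u_0|\le\E\big[(1+\hat\beta/\beta)|W-w^*|\big]+\frac{\sigma_1}\beta\sqrt{\frac dn}\le\Delta,\qquad
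\Delta^2:=8\Big(\E|W-w^*|^2+\frac{\sigma_1^2d}{n\beta^2}\Big).
\end{align*}
Apply Lemma~\ref{lem:root} with $q=1$, $j=d$, $m=\lfloor n/2\rfloor$ and $M=(n\sigma_0^2)^{-d/2}$. For every set $A$ of $n-m$ indices,
\begin{align*}
\sum_{i\in A}I(W;Z_i)\le I\big(U;(Z_i)_{i\in A}\big)\le\frac d2\log\frac{508\,n\beta^2\Delta^2}{d\sigma_0^2}.
\end{align*}
The average of the left side over $A$ is $(n-m)\bar I\ge n\bar I/2$. Since $8\cdot508<2^{12}$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}
\begin{proof}
The number $u=n\bar I/d$ is finite by Theorem~\ref{thm:stationary}. Theorem~\ref{thm:wu} and the growth assumption give $\E|W-w^*|^2\le\bar I/(c\eta\kappa)$. Substituting this into Theorem~\ref{thm:stationary} yields $e^u\le K\max(1,u)\le Ke^{u/2}$. Hence $u\le2\log K$. The two risk bounds follow from Theorem~\ref{thm:wu}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:density}}
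\begin{proof}
Write the design matrix as $X=[A,\Xi]$, and condition on $A$ and the labels. Then $\Xi$ is a standard Gaussian $n\times(p+1)$ matrix. Almost surely $X$ has full column rank. The ERM is then unique, and it is characterized by
\begin{align}
X^\top s+\Lambda W=0,\qquad\Lambda\ge n\lambda,\qquad\Lambda=n\lambda\ \text{ if }|W|<B. \label{eq:kkt}
\end{align}
By Definition~\ref{def:model}(a), $f'$ never vanishes, so $s$ lies in an open orthant determined by the labels. If $\rho=0$, then $s$ equals the corresponding vector $s^0$ of the problem with design $A$, and (\ref{eq:kkt}) gives $\Xi^\top s^0=0$. This has probability zero.

\emph{Step 1: the reduced problem.} Let $\zeta\in\R^n$ be such that $X_\zeta=[A,\zeta]$ has full column rank. Let $V(\zeta)=(\alpha,\rho)\in\R^{k+1}$ be the ERM for the design $X_\zeta$, with the same loss, penalty and radius. Let $s(\zeta)$ and $\Lambda(\zeta)$ be as in (\ref{eq:kkt}), so that
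\begin{align}
X_\zeta^\top s+\Lambda V=0,\qquad\text{and in particular}\qquad-\ip s\zeta=\Lambda\rho. \label{eq:reduced}
\end{align}
The reduced objective is strongly convex on the ball, locally uniformly in $\zeta$. Hence $V$ is locally Lipschitz, and the set $\Omega$ of these $\zeta$ with $\rho(\zeta)>0$ is open. On $\Omega$, both $s$ and $\Lambda=-\ip s{X_\zeta V}/|V|^2$ are $C^1$ functions of $(\zeta,V)$.

Fix $\zeta\in\Omega$ at which $V$ is differentiable, which is the case almost everywhere. Let $S$ be the derivative of $s$ there, and let $F$ be the diagonal matrix of the $n$ values of $f''$. Differentiating in a direction $\dot\zeta\perp s$ gives
\begin{align*}
\dot s=F(X_\zeta\dot V+\rho\dot\zeta),\qquad X_\zeta^\top\dot s+\Lambda\dot V+\dot\Lambda V=0 .
\end{align*}
If $|V|<B$, then $\dot\Lambda=0$, and we set $E=I$. If $|V|=B$, then $|V|$ is at a maximum, so $\dot V\perp V$. In that case let the columns of $E$ be an orthonormal basis of $V^\perp$. In both cases $\dot V$ is in the range of $E$. Multiplying the second equation by $E^\top$ and eliminating $\dot V$, we obtain
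\begin{align*}
S\dot\zeta=\rho\big(F-FN(N^\top FN+\Lambda I)^{-1}N^\top F\big)\dot\zeta,\qquad N=X_\zeta E .
\end{align*}
Let the columns of $Q\in\R^{n\times(n-1)}$ be an orthonormal basis of $s^\perp$, chosen smoothly in $s$ on its orthant. It follows that $H=Q^\top SQ$ is symmetric and
\begin{align}
0\preceq H\preceq\rho\,Q^\top FQ. \label{eq:H}
\end{align}

\emph{Step 2: a change of variables.} Remove one point from the unit sphere $\mathbb{S}^p$. On the rest, choose smoothly a matrix $O(\theta)\in\R^{(p+1)\times p}$ whose columns are an orthonormal basis of $\theta^\perp$. Consider the locally Lipschitz map
\begin{align*}
(\theta,\zeta,G)\longmapsto\Xi=\zeta\theta^\top+QGO^\top,\qquad\zeta\in\Omega,\quad G\in\R^{(n-1)\times p}.
\end{align*}
It satisfies $\Xi\theta=\zeta$ and, by (\ref{eq:reduced}), $\Xi^\top s=-\Lambda\rho\,\theta$. So $(\alpha,\rho\theta)$ satisfies (\ref{eq:kkt}) for the design $[A,\Xi]$. Conversely, if $(\alpha,\rho\Theta)$ is the ERM for this design, then $(\alpha,\rho)=V(\Xi\Theta)$, and (\ref{eq:kkt}) shows that the columns of $\Xi O(\Theta)$ are orthogonal to $s$. Therefore almost every $\Xi$ has exactly one preimage, and that preimage has $\theta=\Theta$.

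To compute the Jacobian, write $\dot\theta=O\vartheta$ and $Y=QG=\Xi O$. Differentiating the two identities above gives the three orthogonal components of $\dot\Xi$:
\begin{align*}
\dot\Xi\theta=\dot\zeta-Y\vartheta,\qquad
\frac{O^\top\dot\Xi^\top s}{|s|}=-\frac{Y^\top S\dot\zeta+\Lambda\rho\,\vartheta}{|s|},\qquad
Q^\top\dot\Xi O=\dot G+(\text{terms linear in }\vartheta,\dot\zeta).
\end{align*}
In the variables $(\dot\zeta-Y\vartheta,\vartheta,\dot G)$ this linear map is block triangular. So the Jacobian is $|s|^{-p}\det(G^\top HG+\Lambda\rho I_p)$. Also $\|\Xi\|_{\mathrm F}^2=|\zeta|^2+\|G\|_{\mathrm F}^2$ in the Frobenius norm. By the area formula \cite{eg}, $(\Theta,\zeta,G)$ has density
\begin{align}
\mathbf{1}_\Omega(\zeta)\,(2\pi|s|^2)^{-p/2}\det(G^\top HG+\Lambda\rho I_p) \label{eq:joint}
\end{align}
with respect to the product of surface measure for $\theta$ and standard Gaussian measures for $\zeta$ and $G$. This density does not involve $\theta$, so $\Theta$ is uniform and independent of $T$.

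\emph{Step 3: the expected determinant.} Let $\Sigma_j(G)$ be the sum of the squared $j\times j$ minors of $H^{1/2}G$. By the Cauchy--Binet formula,
\begin{align}
\det(G^\top HG+\Lambda\rho I_p)=\sum_{j=0}^p(\Lambda\rho)^{p-j}\,\Sigma_j(G). \label{eq:minors}
\end{align}
A standard Gaussian $j\times j$ determinant has second moment $j!$. Diagonalizing $H$, we get $\E\Sigma_j=\binom pj j!\,e_j(H)$ for Gaussian $G$, where $e_j(H)$ is the $j$th elementary symmetric function of the eigenvalues. Thus the Gaussian expectation of (\ref{eq:minors}) is $p!$ times the coefficient of $\tau^p$ in $e^{\Lambda\rho\tau}\det(I+\tau H)$. All coefficients of this series are nonnegative. By (\ref{eq:reduced}), (\ref{eq:H}) and eigenvalue interlacing, the expectation is therefore at most
\begin{align*}
p!\,\tau^{-p}e^{-\tau\ip s\zeta}\prod_{i=1}^n(1+\tau\rho F_{ii})=p!\,\tau^{-p}e^{\tau^2|s|^2/2}\prod_{i=1}^ng_{W,\tau}(Z_i)
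\end{align*}
for every $\tau>0$. The duplication formula for the gamma function gives $|\mathbb{S}^p|\,p!\,(2\pi)^{-p/2}=2^{1+p/2}\Gamma(1+p/2)$. Integrating (\ref{eq:joint}) over $\theta$ and $G$ yields
\begin{align*}
q(T)\le2\,\Gamma(1+p/2)\,(2e/p)^{p/2}\;e^{\frac p2\chi(\tau^2|s|^2/p)}\prod_{i=1}^ng_{W,\tau}(Z_i).
\end{align*}
By Stirling's bound, the constant in front is at most $2\sqrt{\pi p}\,e^{1/(6p)}\le5\sqrt p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
Constants $C$ depend only on $k,b,B,m,M$ and may change between lines. Put $V=(\alpha,\rho)$ and $\hat\sigma=|s|/\sqrt n\le1$. The $T_i$ are exchangeable, and $V$ and $\hat\sigma$ are symmetric functions of $T$. The density $g_{W,\tau}(Z_i)$ depends only on $(V,\tau,T_i)$. Let $\nu_{V,\tau}$ be the probability measure with this density with respect to $\nu$.

\emph{Step 1: the $s_i$ are not too small.} Definition~\ref{def:model}(a) implies $|f'(t,y)|\ge b^{-1}e^{-b|t|}$. We also have $\sum_i|\ip W{x_i}|\le B\sqrt n\|X\|$. By the inequality of arithmetic and geometric means,
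\begin{align*}
\min_i\sum_{j\ne i}s_j^2\ge\frac n{2b^2}\,e^{-4bB\|X\|/\sqrt n}.
\end{align*}
Let $c_0=e^{-6bB}/(\sqrt2\,b)$. Then $\hat\sigma\ge c_0$ whenever $\|X\|\le3\sqrt n$, and (\ref{eq:opnorm}) gives
\begin{align}
\E\Big[\frac n{\min_i\sum_{j\ne i}s_j^2}\Big]\le C,\qquad
\E\Big[\Big(1+\log\frac1{\hat\sigma}\Big)\mathbf{1}\{\hat\sigma<c_0\}\Big]\le\frac Cn. \label{eq:small}
\end{align}

\emph{Step 2: the step size.} Fix $w\in\mathcal{W}$ with $\rho>0$. Differentiating (\ref{eq:delta}) gives
\begin{align*}
\frac{\partial}{\partial\tau}\log|\delta|=\frac1{\tau(1+\tau\rho f'')}\ge\frac1{\tau(1+\tau bB)}.
\end{align*}
So $|\delta|$ increases strictly with $\tau$, and $|\delta|(1/\tau+bB)$ is nondecreasing. Moreover $|\delta|\le\tau$, and $|\delta|\to\infty$ as $\tau\to\infty$ because $f'$ has no zero. This proves that $\tau_w$ exists and is unique. At $\tau=\tau_w$ we have $\E|\ip wx-\rho\delta|\le2B$. Jensen's inequality then shows that $\sigma_w=\sqrt\gamma/\tau_w=(\E_{\mu_w}[f'^2])^{1/2}$ satisfies
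\begin{align}
c_0\le b^{-1}e^{-2bB}\le\sigma_w\le1 . \label{eq:sigma}
\end{align}
Note that $\sigma_w$ depends on $w$ only through $V$. For $\sigma>0$, let $\phi_V(\sigma)$ be the root mean square of $f'$ under $\nu_{V,\sqrt\gamma/\sigma}$. By the monotonicity above, $\phi_V(\sigma)(1+bB\sqrt\gamma/\sigma)$ is nonincreasing in $\sigma$. It equals $\sigma_w+bB\sqrt\gamma$ at $\sigma=\sigma_w$. Comparing it with $\sigma+bB\sqrt\gamma$ on each side of $\sigma_w$ gives
\begin{align}
|\sigma-\sigma_w|\le(1+bB/\sigma)\,|\phi_V(\sigma)-\sigma|. \label{eq:stable}
\end{align}

\emph{Step 3: the projected examples.} Let $J$ be a symmetric function of $T$ with at most $n$ values, and let $\sigma\in[c_0,1]$ be a function of $(V,J)$. Put $\tau=\sqrt\gamma/\sigma$. We claim that
\begin{align}
\mathcal{D}:=\E\,D(P_{T_1|V,J}\|\nu_{V,\tau})\le C\Big(\frac{\log n}n+\E(\hat\sigma-\sigma)^2\Big). \label{eq:claim}
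\end{align}
The vector $V$ is the ERM of the reduced problem with data $T$. Apply the construction (\ref{eq:normal}) to that problem, with $\beta=1$. Then $V=\Pi U$, we have $|U|\le C+\|X\|/\sqrt n$, and we may take $\mathcal{L}=b\|X_\zeta\|^2+(1+b)n$, where $\|X_\zeta\|\le\|X\|$. Definition~\ref{def:model}(b) supplies the density bound. For $T'=(T_1,\dots,T_{n-m})$, Lemma~\ref{lem:root} with $j=k+1$ gives
\begin{align*}
\E\,D(P_{T'|V,J}\|\nu^{n-m})\le\E\,D(P_{T'|U}\|\nu^{n-m})+\log n\le\E\log q+C\log n .
\end{align*}
The first inequality holds because $V$ is a function of $U$, and conditioning on $J$ adds at most its entropy.

Write $g_i=g_{W,\tau}(Z_i)$. Since $\tau\le1/c_0$ and $|\zeta|\le\|X\|$, exchangeability gives $\E|\log g_i|\le C$. Superadditivity and Lemma~\ref{lem:density} now yield
\begin{align*}
(n-m)\mathcal{D}\le\E\,D(P_{T'|V,J}\|\nu^{n-m})-\sum_{i\le n-m}\E\log g_i
\le C\log n+\frac p2\,\E\chi(\hat\sigma^2/\sigma^2)+\sum_{i>n-m}\E\log g_i .
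\end{align*}
If $\hat\sigma\ge c_0$, then $\chi(\hat\sigma^2/\sigma^2)\le C(\hat\sigma-\sigma)^2$. Otherwise $\chi(\hat\sigma^2/\sigma^2)\le2\log(1/\hat\sigma)$. Together with (\ref{eq:small}) and $p\le n\le2(n-m)$, this proves (\ref{eq:claim}).

\emph{Step 4: the hypothesis nearly determines $\hat\sigma$.} First apply (\ref{eq:claim}) with $\sigma=J=\lceil n\max(\hat\sigma,c_0)\rceil/n$. By (\ref{eq:small}) we have $\E(\hat\sigma-J)^2\le C/n$, so $\mathcal{D}\le C\log n/n$. For probability measures $P,P'$ and a function $\varphi$ with $|\varphi|\le1$,
\begin{align*}
\Big(\sqrt{\E_P[\varphi^2]}-\sqrt{\E_{P'}[\varphi^2]}\Big)^2\le\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\le D(P\|P').
\end{align*}
We use this with $\varphi=f'$. By exchangeability, $\E[s_1^2|V,J]=\E[\hat\sigma^2|V,J]$. The square root of this quantity differs from $J$ by at most $(\E[(\hat\sigma-J)^2|V,J])^{1/2}$. It follows that
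\begin{align*}
\E\big(\phi_V(J)-J\big)^2\le2\mathcal{D}+2\,\E(\hat\sigma-J)^2\le\frac{C\log n}n .
\end{align*}
Since $J\ge c_0$, inequality (\ref{eq:stable}) gives $\E(\hat\sigma-\sigma_W)^2\le C\log n/n$. Now apply (\ref{eq:claim}) again, with $J$ constant and $\sigma=\sigma_W$. We obtain
\begin{align}
\E\,D(P_{T_1|V}\|\nu_{V,\tau_W})\le\frac{C\log n}n. \label{eq:projected}
\end{align}

\emph{Step 5: the other $p$ coordinates.} Let $\xi_i^\perp=O(\Theta)^\top\xi_i$, which is the $i$th row of $QG$. Condition on $(\Theta,T)$. By (\ref{eq:joint}), the law of $G$ is the standard Gaussian law reweighted by the polynomial (\ref{eq:minors}). Put $\epsilon_i=s_i^2/|s|^2$. The $i$th row of $Q$ has squared norm $1-\epsilon_i$, so $\xi_i^\perp=\sqrt{1-\epsilon_i}\,u_i$, where $u_i=G^\top e$ for a unit vector $e$.

Under the Gaussian law, $G=eu_i^\top+G'$ with $G'$ independent of $u_i$. Every minor of $H^{1/2}G$ is affine in $u_i$, because $u_i$ enters through a matrix of rank one. Averaging (\ref{eq:minors}) over $G'$ therefore gives a nonnegative polynomial in $u_i$ of degree at most two, and it is invariant under orthogonal maps. So under the reweighted law, $u_i$ has density
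\begin{align*}
1-\omega_i+\omega_i|u_i|^2/p,\qquad\text{for some }\omega_i\in[0,1],
\end{align*}
with respect to $\mathcal{N}(0,I_p)$. In particular $\E|u_i|^2=p+2\omega_i$, and the relative entropy of $u_i$ is at most its chi-square divergence $2\omega_i^2/p$.

Reweighting a standard Gaussian vector by a nonnegative homogeneous polynomial of degree $2j$ raises its expected squared norm by $2j$. Hence (\ref{eq:minors}) gives
\begin{align*}
\sum_i(1-\epsilon_i)(p+2\omega_i)=\E\|G\|_{\mathrm F}^2\le(n-1)p+2p .
\end{align*}
As $\sum_i\epsilon_i=1$, we conclude that $\sum_i\omega_i\le p+1$. Accounting for the factor $\sqrt{1-\epsilon_i}$,
\begin{align*}
D\big(P_{\xi_i^\perp|\Theta,T}\|\mathcal{N}(0,I_p)\big)\le\frac{2\omega_i^2}p-\frac p2\log(1-\epsilon_i)-\frac{\epsilon_i}2(p+2\omega_i)
\le\frac{2\omega_i}p+\frac p2\cdot\frac{\epsilon_i^2}{1-\epsilon_i}.
\end{align*}
The sum over $i$ is at most $4+p/(2\min_i\sum_{j\ne i}s_j^2)$. By (\ref{eq:small}) and exchangeability,
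\begin{align}
\E\,D\big(P_{\xi_1^\perp|\Theta,T}\|\mathcal{N}(0,I_p)\big)\le\frac Cn. \label{eq:perp}
\end{align}
Given $W$, the example $Z_1$ is equivalent to the pair $(T_1,\xi_1^\perp)$. In these coordinates $\mu_W=\nu_{V,\tau_W}\otimes\mathcal{N}(0,I_p)$. Also $P_{T_1|W}=P_{T_1|V}$, since $\Theta$ is independent of $T$. By the chain rule and convexity of relative entropy, the left side of (\ref{eq:main}) is at most the sum of the left sides of (\ref{eq:projected}) and (\ref{eq:perp}). This proves (\ref{eq:main}).

\emph{Step 6: the two formulas.} Suppose that under $P'$ we have $|\varphi|\le u(1+|Z_0|)$, where $u$ is a constant and $Z_0$ is standard Gaussian. Then $\varphi$ is $Cu$-sub-Gaussian, and the Donsker--Varadhan formula gives, as in \cite{xu},
\begin{align}
|\E_P[\varphi]-\E_{P'}[\varphi]|\le Cu\sqrt{D(P\|P')}. \label{eq:transfer}
\end{align}
Realize $\mu_w$ as in Definition~\ref{def:prox}, and let $Z_0=\ip\theta\xi$ be the coordinate before the step. At the moved example, (\ref{eq:g}) reads
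\begin{align*}
\log g_w=\log\frac1{1-h_w}-Z_0\delta+\frac{\delta^2}2 .
\end{align*}
Since $\partial\delta/\partial Z_0=h_w$, Gaussian integration by parts gives $\E[Z_0\delta]=\E_{\mu_w}[h_w]$. Therefore
\begin{align*}
\E_{\mu_w}[\log g_w]=\frac\gamma2+\E_{\mu_w}\Big[\log\frac1{1-h_w}-h_w\Big].
\end{align*}
On the other hand,
\begin{align*}
I(W;Z_i)=\E\,D(P_{Z_i|W}\|\mu_W)+\E\log g_W(Z_i).
\end{align*}
By (\ref{eq:sigma}) we have $|\delta|\le\tau_w\le C\sqrt\gamma$, so $|\log g_w|\le C\sqrt\gamma(1+|Z_0|)$. By (\ref{eq:transfer}) and (\ref{eq:main}), replacing $\E\log g_W(Z_i)$ with $\E\,\E_{\mu_W}[\log g_W]$ costs at most $C\sqrt{\gamma\log n/n}$. As $d/n-\gamma=(k+1)/n$, this proves (\ref{eq:formula}).

Finally, strict convexity and rotation invariance give $w^*=(\alpha^*,0)$. The proximal step does not change $(a,y)$, so $L_{\mu_w}(w^*)=L_\mu(w^*)$. Hence
\begin{align*}
\E[\mathcal{E}(W,\Sn)]-\E[L_\mu(W)-L_{\mu_W}(W)]=\E\,\E_{\mu_W}[r(W,Z)]-\E[r(W,Z_i)].
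\end{align*}
The penalty terms in $r$ do not depend on the example and cancel. The rest of $r$, at the moved example, is at most $|\ip{w-w^*}x|+\tau_w|w-w^*|$ in absolute value, where $x$ is the Gaussian input before the step. So (\ref{eq:transfer}) applies with $u=C|w-w^*|$. The Cauchy--Schwarz inequality and (\ref{eq:main}) give (\ref{eq:gen}).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:half}}
\begin{proof}
Let $\varphi_w(z)=\tau_wf'(\ip wx,y)\ip\theta\xi$. In the notation of Step 6,
\begin{align*}
\E_{\mu_w}[\varphi_w]=\E[\delta(Z_0-\delta)]=\E_{\mu_w}[h_w]-\gamma .
\end{align*}
By exchangeability and (\ref{eq:reduced}), $\E[\varphi_W(Z_i)]=\frac1n\E[\tau_W\ip s\zeta]\le0$. Hence (\ref{eq:transfer}) and (\ref{eq:main}) give $\E\,\E_{\mu_W}[h_W]\le\gamma+C\varepsilon_n$. Moreover,
\begin{align*}
0\le\log\frac1{1-h_w}-h_w\le\frac{h_w^2}{1-h_w}=\tau_w\rho f''\,h_w\le C\sqrt\gamma\,h_w .
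\end{align*}
So the leverage term in (\ref{eq:formula}) is at most $C(\gamma^{3/2}+\varepsilon_n)$, and the corollary follows.
\end{proof}

\end{document}
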